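# Three Propagation Distances for Nonlinear Phase Retrieval and Phase Contrast Tomography of Smooth, Rapidly Decreasing Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-line phase tomography combines images recorded at several distances. We determine how many are needed in the full nonlinear Fresnel model, when the complex transmittance differs from 1 by a Schwartz function and the intensities are known on whole planes. No support constraint or weak-object assumption is made. Three images determine every such object if the ratio of their spacings is irrational. Three equally spaced images do not, and hence neither do two. In the irrational case, phase retrieval and phase contrast tomography are Hölder stable with every exponent below 1 on bounded subsets of the Schwartz class, and Tikhonov regularization with a suitable penalty attains these rates for tomography.

## 1. Introduction

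In propagation based phase contrast imaging, the phase of an X-ray wave is computed from Fresnel diffraction patterns. The contrast transfer function (CTF) of one pattern vanishes on a sequence of circles. Holotomography therefore uses several distances, chosen so that these circles do not coincide [1, 2]. Sixou [3] relies on this to set aside the nonzero singularities. He then studies convergence rates for the linearized phase retrieval and tomography problems.

The argument about the circles is linear. For the nonlinear Fresnel model, uniqueness was proved for compactly supported objects by Jonas and Louis [4] with two distances, and by Maretzke [5] with one. Maretzke and Hohage [6] proved Lipschitz stability for the linearized model, again with a support constraint. In these works the support plays an essential role, so they do not show what the distances alone can achieve. Two images are commonly regarded as sufficient, as discussed in [5]. On the other hand, for waves in $L^2(\mathbb R)$ without a reference beam, three planes never suffice [7], and neither does any finite number [8].

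We consider all transmittances in $1+\mathcal S$, where $\mathcal S$ is the Schwartz class of $\mathbb R^2$. They may be arbitrarily strong, and the waves may have zeros. For intensities measured on whole planes, we prove the following.

- Three distances determine the object if $(d_2-d_1)/(d_3-d_1)$ is irrational (Theorem 4).
- Three equally spaced distances do not determine every object (Theorem 5). **The least number of images for this class is therefore exactly three.**
- In the irrational case, on bounded subsets of the Schwartz class, noise of size $\delta$ causes an error $O(\delta^\alpha)$ for every $\alpha<1$. This includes tomography with phase wrapping (Theorems 11 and 12).

The mechanism involves the *imaginary* zeros of the CTF. If two different objects give the same images in two planes, their difference decays exponentially, at a rate which is one of these zeros (Theorem 3). To prove this we adapt the weights and the commutator method of Froese and Herbst [9]. Related results are Yajima's decay estimates for time-periodic Schrödinger operators [10] and the two-time unique continuation theorem of Kenig, Ponce and Vega [11], whose use of linear exponential weights we follow.

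Section 2 describes the model. Uniqueness is proved in Section 3, and the counterexample is built in Section 4. Section 5 treats stability and regularization.

## 2. The Direct Problems

### 2.1. Phase Retrieval and Phase Contrast Tomography

We write $r=|x|$ and $\langle x\rangle=(1+r^2)^{1/2}$. The $L^2$ norm is $\|\cdot\|$, and the Fourier transform is unitary. For wavelength $\lambda$ and distance $d$, put $t=\lambda d/4\pi$. A transmittance $u\in1+\mathcal S$ produces the wave and the intensity
$$u(t)=e^{it\Delta}u,\qquad I_t(u)=|u(t)|^2 ,$$
where $e^{it\Delta}$ has Fourier multiplier $e^{-it|\xi|^2}$. Linearization for a pure phase object gives the CTF $2\sin(t|\xi|^2)$.

In tomography the unknown is $F=2\pi i(1-\mathsf n)/\lambda\in\mathcal S(\mathbb R^3)$, where $\mathsf n$ is the complex refractive index. The transmittance at angle $\theta\in[0,\pi]$ is $\exp(-\mathcal X_\theta F)$. Here $\mathcal X_\theta$ is the parallel beam projection after rotation about a fixed axis.

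### 2.2. An Equation for the Difference of Two Objects

Write two objects as $u=a+ib$ and $v=a-ib$, with complex functions $a\in1+\mathcal S$ and $b\in\mathcal S$. Then
$$I_t(v)-I_t(u)=4\operatorname{Im}\big(\overline{a(t)}\,b(t)\big).\tag{1}$$
Outside a disc we have $\operatorname{Re}a(t)\ge1/2$. Hence, for some $r_0\ge1$ and $A_0$,
$$\operatorname{Im}b(t)=\vartheta_t\operatorname{Re}b(t)+e_t,\qquad|\vartheta_t|+|\nabla\vartheta_t|\le A_0r^{-4}\qquad(r\ge r_0),\tag{2}$$
where $\vartheta_t=\operatorname{Im}a(t)/\operatorname{Re}a(t)$ and $e_t=(I_t(v)-I_t(u))/(4\operatorname{Re}a(t))$.

## 3. Uniqueness for Phase Retrieval

### 3.1. Preliminaries

In Sections 3.1 and 3.2, we assume only that $b\in\mathcal S$ and that $b(t)=e^{it\Delta}b$ satisfies (2) at $t=0$ and $t=T>0$, with smooth real $\vartheta_t,e_t$.

For $\kappa\ge0$, $0<\sigma\le1$ and $\tau\ge1$, set
$$\varphi=\kappa\langle x\rangle+\tau\log(1+\sigma\langle x\rangle/\tau),\qquad f(t)=e^\varphi b(t).$$
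As $\tau\to\infty$, $\varphi$ increases to $(\kappa+\sigma)\langle x\rangle$. Put
$$N=\max_{[0,T]}\|f(t)\|,\qquad B=\|b\|+\sum_{t=0,T}\big\|r^3e^{2\varphi}(|e_t|+|\nabla e_t|)\big\|_{L^2(r>r_0)} .$$
Constants $C$ depend only on $T,r_0,A_0$ and an upper bound for $\kappa$. The constant $C_\sigma\ge1$ may also depend on $\sigma$. Splitting the plane at $\langle x\rangle=1/\sigma$ gives
$$\|\langle x\rangle^{-1/2}f(t)\|\le Q:=\sigma^{1/2}N+C_\sigma B.\tag{3}$$

**Lemma 1.** *If $f\in C^1([0,T];\mathcal S)$, then $\|\nabla b\|\le CB$ and*
$$\max_{[0,T]}\|f(t)-e^{i\kappa^2t}f(0)\|+\sum_{t=0,T}\|\langle x\rangle^3\operatorname{Im}f(t)\|\le CQ.\tag{4}$$

*Proof.* The bound on $\operatorname{Im}f$ follows from (2) and (3).

Let $D=-i(x\cdot\nabla+1)$, and write $\nabla\varphi=x\Lambda$ with $\Lambda\ge0$. Then
$$\partial_tf=i(\Delta+|\nabla\varphi|^2)f-i(2\nabla\varphi\cdot\nabla+\Delta\varphi)f.\tag{5}$$
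The last term, with its sign, equals $(\Lambda D+D\Lambda)f$. Commuting with $D$ yields
$$\frac{d}{dt}\langle Df,f\rangle=2\|\nabla f\|^2+4\|\Lambda^{1/2}Df\|^2+\int\big(x\cdot\nabla|\nabla\varphi|^2-(x\cdot\nabla)^2\Lambda\big)|f|^2.\tag{6}$$
The coefficient in the last integral is $O(\sigma+\langle x\rangle^{-1})$, uniformly in $\tau$. So are $|\nabla\varphi|^2-\kappa^2$ and $\Delta\varphi$.

We have $\langle Df,f\rangle=\int e^{2\varphi}x\cdot\operatorname{Im}(\bar b\nabla b)$. At $t=0,T$ and for $r\ge r_0$, with $p=\operatorname{Re}b(t)$, (2) gives
$$\operatorname{Im}(\bar b\nabla b)=p^2\nabla\vartheta_t+p\nabla e_t-e_t\nabla p .$$
At these two times, therefore,
$$|\langle Df,f\rangle|\le C\|\langle x\rangle^{-1/2}f\|^2+CB(\|b\|+\|\nabla b\|).$$
First use this bound and (6) with $\varphi$ replaced by $0$. Since $\|\nabla b(t)\|$ is constant, we get $\|\nabla b\|\le CB$. Using them with the given $\varphi$, we then get $\int_0^T\|\nabla f\|^2dt\le CQ^2$.

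By (5), $g=e^{-i\kappa^2t}f$ satisfies $\int_0^T\|\partial_tg-i\Delta g\|\,dt\le CQ$. Choose $t_*$ with $\|\nabla g(t_*)\|\le CQ$. Duhamel's formula and the inequality $\|(e^{is\Delta}-1)h\|\le\sqrt{2|s|}\,\|\nabla h\|$ give $\|g(t)-g(t_*)\|\le CQ$ on $[0,T]$. □

### 3.2. Decay of the Difference

We will use the following consequence of the Fresnel integral:
$$|b(T)(2T\xi)|=(2T)^{-1}\big|\mathcal F(e^{ir^2/4T}b)(\xi)\big|.\tag{7}$$

**Proposition 2.** *(a) If $e_0=e_T=0$, then $e^{\sigma r}b(t)\in L^2$ on $[0,T]$ for some $\sigma>0$.*

*(b) Consider a family of solutions with $\|b\|=1$ and common $T,r_0,A_0$. If $r^m(|e_t|+|\nabla e_t|)$ is uniformly bounded for every $m$, then the family is bounded in $\mathcal S$.*

*Proof.* Take $\kappa=0$. Then $e^\varphi$ grows polynomially, so Lemma 1 applies. Also, $\varphi$ is convex in $s=\log r$. We first prove the Carleman inequality
$$\|e^\varphi c\|\le C\|r^3e^\varphi\Delta c\|\qquad(c\in\mathcal S,\ c=0\text{ for }r\le1).\tag{8}$$
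Let $y(s)$ be an angular Fourier coefficient of $c$, let $m$ be real, and let $\psi$ be convex with at most linear growth. Then $\sup|e^\psi y|\le\int e^\psi|y'-my|\,ds$. To see this, integrate the equation for $e^\psi y$ from the left where $\psi'+m\le0$, and from the right elsewhere.

Replace $\psi$ by $\psi+s/4$ and use the Cauchy–Schwarz inequality. In $L^2(0,\infty)$ we obtain
$$\|e^\psi y\|\le C\|e^{\psi+s/2}(y'-my)\|.$$
On the $m$th angular mode, $r^2\Delta=(\partial_s+m)(\partial_s-m)$. Two applications, starting with $\psi=\varphi+s$, prove (8).

Now let $c=\operatorname{Re}\int_0^Tb(t)\,dt$, so that $\Delta c=\operatorname{Im}b(T)-\operatorname{Im}b(0)$. Apply (8) after a cutoff near the unit disc. By Lemma 1, $\|e^\varphi c\|\le CQ$. By (4), $\|Tf(t)-e^\varphi c\|\le CQ$ for every $t$. Thus $N\le CQ$. For a sufficiently small fixed $\sigma$, we can absorb $\sigma^{1/2}N$ and obtain $N\le CB$, uniformly in $\tau$.

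Letting $\tau\to\infty$ proves (a). In (b), fixed values of $\tau$ bound every moment of $b(0)$ and $b(T)$. By (7), $e^{ir^2/4T}b$ and its Fourier transform have all $L^2$ moments bounded. This is boundedness in $\mathcal S$. □

For $g\in L^2$, define the decay rate $\kappa(g)=\sup\{\kappa\ge0:e^{\kappa r}g\in L^2\}$.

**Theorem 3.** *Let $0\ne b\in\mathcal S$ satisfy (2) at $t=0,T$, with $e_0=e_T=0$. Then $\kappa_*=\min\{\kappa(b(0)),\kappa(b(T))\}$ is finite, and*
$$T\kappa_*^2\in\{\pi,2\pi,3\pi,\dots\}.$$

*Proof.* Proposition 2 gives $\kappa_*>0$. For $\mu\in\mathbb R^2$ with $|\mu|<\kappa_*$,
$$|\mathcal F(e^{\mu\cdot x}b(t))(\xi)|=e^{2t\mu\cdot\xi}\,|\hat b(\xi+i\mu)|.\tag{9}$$
This holds first at $t=0,T$. At intermediate times the right side is bounded by the sum of its endpoint values, so the Paley–Wiener theorem extends (9) to $[0,T]$. Interpolation with the Schwartz bounds on $b(t)$ gives $e^{\kappa\langle x\rangle}b(t)\in C^1([0,T];\mathcal S)$ for $\kappa<\kappa_*$.

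*Finite rates.* Suppose that $\kappa_*<\infty$ and $\sin(T\kappa_*^2)\ne0$. Take $\kappa=\kappa_*-\sigma/2$. By (4), both $f(0)$ and $e^{i\kappa^2T}f(0)$ have imaginary parts of norm at most $CQ$. For small $\sigma$, $\sin(T\kappa^2)$ stays away from zero, so $N\le CQ$. Fixing $\sigma$ small enough bounds $N$ uniformly in $\tau$. As $\tau\to\infty$ we get $e^{(\kappa_*+\sigma/2)r}b(t)\in L^2$, a contradiction.

*Infinite rate.* Suppose that $\kappa_*=\infty$. Put $f_t=e^{\kappa x_1}b(t)$, with $2T\kappa\ge1$. By (9),
$$\int\xi_1\tanh(2T\kappa\xi_1)\big(|\hat f_0|^2+|\hat f_T|^2\big)d\xi=\Big[\int e^{2\kappa x_1}\operatorname{Im}(\bar b\,\partial_1b)\,dx\Big]_0^T.$$
We have $\xi_1\tanh\xi_1\ge c|e^{i\xi_1}-1|^2$. Hence, for $\ell\ge r_0$, (2) gives
$$\sum_{t=0,T}\|f_t(\cdot+(1,0))-f_t\|^2\le C\sum_{t=0,T}\int_{x_1>\ell}\frac{|f_t|^2}{x_1^4}+Ce^{2\kappa\ell}\|b\|\,\|\nabla b\|.$$
The discrete Hardy inequality reads $\sum_{n\ge1}n^{-2}|y_n-y_0|^2\le4\sum_{n\ge1}|y_n-y_{n-1}|^2$. Apply it to $y_n=f_t(x_1+n,x_2)$, and integrate over the strip $\ell-1<x_1<\ell$:
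$$\int_{x_1>\ell}\frac{|f_t|^2}{x_1^2}\le C\|f_t(\cdot+(1,0))-f_t\|^2+Ce^{2\kappa\ell}\|b\|^2 .$$
These constants do not depend on $\kappa$ or $\ell$. For a large fixed $\ell$, the terms with $x_1^{-4}$ are absorbed. Letting $\kappa\to\infty$ shows that $b(0)$ and $b(T)$ vanish for $x_1>\ell$.

The same holds in every direction, so both have compact support. By (7), $b=0$, a contradiction. □

### 3.3. Three Propagation Distances

**Theorem 4.** *Let $t_1<t_2<t_3$, with $(t_2-t_1)/(t_3-t_1)$ irrational. If $u,v\in1+\mathcal S$ and $I_{t_j}(u)=I_{t_j}(v)$ for $j=1,2,3$, then $u=v$.*

*Proof.* Suppose that $b=(u-v)/2i\ne0$. It satisfies (2) with $e_t=0$ at all three times. Choose $j$ so that $\kappa=\kappa(b(t_j))$ is smallest. Theorem 3 shows that $|t_i-t_j|\kappa^2$ is a positive integer multiple of $\pi$ for both indices $i\ne j$. The spacings are then commensurable, a contradiction. □

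For a pure phase object, $I_0=1$ is known without measurement. Two distances with irrational ratio therefore distinguish all pure phase objects in $1+\mathcal S$.

## 4. Nonuniqueness for Equally Spaced Distances

**Theorem 5.** *If $t_2-t_1=t_3-t_2>0$, there are distinct radial $u,v\in1+\mathcal S$ with $I_{t_j}(u)=I_{t_j}(v)$ for $j=1,2,3$.*

Propagation and dilation preserve $1+\mathcal S$, so we take the times $-1,0,1$. Throughout this section the function spaces consist of radial functions. Put
$$U=e^{i\Delta},\qquad W=U^2,\qquad Jw=W\bar w,\qquad k_n=\sqrt{\pi n}\quad(n\ge0).$$
The map $J$ is an antilinear involution, and $Jw=w$ means that $U^{-1}w$ is real. In particular, two $J$-invariant functions have a real scalar product. It suffices to find
$$a\in1+\mathcal S,\quad0\ne b\in\mathcal S,\qquad Ja=a,\quad Jb=b,\quad\operatorname{Im}(\bar ba)=0.\tag{10}$$
Indeed, $u=U^{-1}(a+ib)$ and $v=\bar u=U^{-1}(a-ib)$ have equal moduli at $t=0$. They have equal moduli at $t=1$ by (1), and then at $t=-1$ by conjugation.

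We will start from a function $b_0$ with decay rate $k_1$. A wave $a$ with the same phase generally has slowly decaying tails at the frequencies $k_n$. We cancel these tails by modifying $b_0$ on a sequence of distant rings.

### 4.1. Inversion of $W^{-1}-1$

Let $P$ be a smooth real radial Fourier cutoff, equal to $1$ for $|\xi|\le1/4$ and to $0$ for $|\xi|\ge1/2$. Fix $M=100$. For $R\ge1$ put $\varrho_R=\langle x/R\rangle$, and define Banach spaces by the norms
$$\|g\|_{Y_R}=R^{1/2}\|\varrho_Rg\|_{H^M}+R\|\varrho_R^2Pg\|,$$
$$\|h\|_{X_R}=R^{-1}\|h\|_{H^{M/2}}+R^{-1/2}\|\varrho_R^{-1}\nabla h\|_{H^{M-1}}.$$
Constants are independent of $R$. The one-dimensional Sobolev inequality for $n\ge1$, and the Cauchy–Schwarz inequality for $n=0$, give
$$|\hat g(k_n)|\le C\langle k_n\rangle^{-M}\|g\|_{Y_R}.\tag{11}$$
When $\hat g(0)=0$, define $\mathcal Rg=\mathcal R_0g+\mathcal R_1g$, where
$$\mathcal R_0g=(W^{-1}-1)^{-1}Pg,\qquad\mathcal R_1g=\sum_{m\ge1}W^m(1-P)g.$$
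The series converges weakly by part (b) below, which is a limiting absorption estimate in the spirit of [12]. Since $W^m\to0$ weakly, $(W^{-1}-1)\mathcal Rg=g$.

**Lemma 6.** *Let $s\ge0$ be an integer, and let $R,R'\ge1$.*

*(a) If $\hat g(0)=0$, then $R^{-1}\|\mathcal R_0g\|_{H^s}+\|\nabla\mathcal R_0g\|_{H^s}+\|\mathcal R_0g\|_\infty\le C\|g\|_{Y_R}$.*

*(b) We have*
$$\|\varrho_{R'}^{-1}\mathcal R_1g\|_{H^s}\le C\sqrt{RR'}\,\|\varrho_Rg\|_{H^s},\qquad\|\varrho_1^{-1}\mathcal R_1g\|_{H^{s+1}}\le C\|\varrho_1g\|_{H^s}.$$

*(c) If $\hat g(k_n)=0$ for all $n\ge0$, then $\|\mathcal R_1g\|_{H^s}\le C\|\varrho_1g\|_{H^s}$. If also $g\in\mathcal S$, then $\mathcal Rg\in\mathcal S$.*

*Proof.* (a) Since $Pg$ has mean zero, radial integration from infinity solves $\Delta\Phi=Pg$ on the whole plane. Hardy's inequality, used twice, gives
$$\|\Phi\|\le\|r\Phi'\|\le\|r^2Pg\|\le R\|g\|_{Y_R}.$$
Moreover, $\|\Delta\Phi\|\le R^{-1}\|g\|_{Y_R}$ and $\|\Phi\|_\infty+\|\nabla\Phi\|\le C\|\Phi\|^{1/2}\|\Delta\Phi\|^{1/2}$. The function $\mathcal R_0g$ is obtained from $\Phi$ by a smooth compactly supported multiplier.

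(b) Commuting with $(1-\Delta)^{s/2}$ reduces the claim to $s=0$. Regard $F=\mathcal F((1-P)g)$ and $H=\hat h$ as functions of $\rho=|\xi|^2$. Then
$$\langle W^m(1-P)g,h\rangle=\pi\int e^{-2im\rho}F\bar H\,d\rho .$$
Choose a uniformly smooth partition $\sum\phi_j^2=1$ on $[1/16,\infty)$, with supports of length at most $1$, of bounded overlap, and away from $0$. Let $\|\cdot\|_A$ be the sum of the moduli of the Fourier coefficients on $\mathbb R/\pi\mathbb Z$. It is an algebra norm, and $\|f\|_A^2\le C\|f\|\,\|f\|_{H^1}$. Hence
$$\sum_m|\langle W^m(1-P)g,h\rangle|\le C\sum_j\|\phi_jF\|_A\|\phi_jH\|_A\le C\big(\|g\|\,\|\varrho_1g\|\,\|h\|\,\|\varrho_1h\|\big)^{1/2}.$$
Since $\varrho_1\le R\varrho_R$, the first estimate follows by duality.

For the second, let $E=\langle\xi\rangle F\bar H$. Integrate by parts, and apply the Cauchy–Schwarz inequality in $m$ and Parseval's identity on consecutive unit intervals $I_j$:
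$$\sum_{m\ge1}\Big|\int e^{-2im\rho}E\,d\rho\Big|\le C\sum_j\|\partial_\rho E\|_{L^2(I_j)}\le C\|\varrho_1g\|\,\|\varrho_1h\|.$$
In the last step, $\partial_\rho=(2|\xi|)^{-1}\partial_{|\xi|}$ cancels $\langle\xi\rangle$, and the undifferentiated factor is bounded by its $H^1(I_j)$ norm.

(c) For $k\ge1/4$ we have $|e^{2ik^2}-1|\ge c\operatorname{dist}(k,\{k_n\})$. Hardy's inequality between consecutive $k_n$ gives the stated bound for $h=(W^{-1}-1)^{-1}(1-P)g$. The partial sums defining $\mathcal R_1g$ are $h-W^mh$, so $\mathcal R_1g=h$. If $g\in\mathcal S$, then $\hat g$ is a Schwartz function of $\rho\ge0$ vanishing at the simple zeros of $e^{2i\rho}-1$. The quotient is Schwartz. □

### 4.2. The Function $b_0$

For $\operatorname{Re}\zeta>0$ and $\sigma>0$, the propagation formula for Gaussians reads
$$\Gamma_\zeta(\sigma)=\frac1{2\sigma}e^{-\zeta(\sigma+r^2/\sigma)/2},\qquad e^{it\Delta}\Gamma_\zeta(\sigma)=e^{it\zeta^2}\Gamma_\zeta(\sigma+2it\zeta).\tag{12}$$
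Write $\Gamma=\Gamma_{k_1}$. Then $\int_0^\infty\Gamma\,d\sigma$ is the Bessel function $K_0(k_1r)\sim(\pi/2k_1r)^{1/2}e^{-k_1r}$.

Fix a smooth $\chi\ge0$ supported in $[1,2]$, with integral $1$. Define the real Schwartz functions
$$q_R=\int_0^\infty\Big(\int_0^{\sigma/R}\chi\Big)\Gamma(\sigma)\,d\sigma .$$
Since $e^{ik_1^2}=-1$, formula (12) and an integration by parts give
$$Uq_R=-q_R+\frac{2ik_1}{R}\int_0^1\!\!\int\chi(\sigma/R)\,\Gamma(\sigma+2ik_1t)\,d\sigma\,dt.\tag{13}$$

Let $\mathcal G$ be the real span of the Gaussians $e^{-sr^2}$, $s>0$. Call $b=U(q-q_1)$, with $q\in\mathcal G$, *admissible* if it has no zeros. By (13), any function of this form satisfies
$$b=K_0(k_1r)+O(e^{-cr^2})\qquad(r\ge1),\tag{14}$$
with the corresponding bounds for all derivatives.

Admissible functions exist. The zeros of $Uq_1$ lie in some disc $r<r_1$. At any fixed $r$, the argument of $Ue^{-sr^2}$ is not constant in $s$. Finitely many of these functions therefore span $\mathbb C$ over $\mathbb R$ at every $r\in[0,r_1]$. The pairs of radii and coefficients for which $b(r)=0$ have codimension two, so almost all coefficients avoid zeros on $[0,r_1]$. Small coefficients create no zeros outside.

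For admissible $b$, define the real vector space
$$\mathcal B(b)=\{w\in\mathcal S:\ Jw=w,\ w/b\text{ is real}\}.$$
If $w\in\mathcal B(b)$, then $U^{-1}w$ satisfies (2) at $t=0,1$, with $e_t=0$. Proposition 2(b) shows that $\mathcal B(b)$ is finite dimensional.

**Lemma 7.** *There is an admissible $b_0$ with $\mathcal B(b_0)=\mathbb Rb_0$.*

*Proof.* Choose $b_0$ with $\dim\mathcal B(b_0)$ minimal. For $q\in\mathcal G$, the function $b_\eta=b_0+\eta Uq$ is admissible for small real $\eta$. By Proposition 2(b), orthonormal bases of $\mathcal B(b_\eta)$ converge in $\mathcal S$, along a sequence $\eta\to0$, to an orthonormal system in $\mathcal B(b_0)$. By minimality this system is a basis. Thus every $w\in\mathcal B(b_0)$ is a limit of elements $w_\eta\in\mathcal B(b_\eta)$.

For $w'\in\mathcal B(b_0)$,
$$0=\operatorname{Im}\langle w_\eta,w'\rangle=\eta\int\frac{w_\eta}{b_\eta}\frac{w'}{b_0}\operatorname{Im}(\bar b_0\,Uq).$$
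Dividing by $\eta$ and passing to the limit gives $\operatorname{Im}\langle Uq,ww'/b_0\rangle=0$.

By Theorem 3, $w$ and $w'$ have decay rates at least $k_1$, and by interpolation so do their derivatives. Hence $ww'/b_0\in\mathcal S$. Since $\mathcal G$ is dense in real radial $L^2$, we conclude that $ww'/b_0\in\mathcal B(b_0)$.

Thus $\mathcal B(b_0)/b_0$ is a finite dimensional algebra of continuous real functions on the plane. Each element satisfies a polynomial equation, and is therefore constant. □

Fix this $b_0$. Put $\omega=\bar b_0/|b_0|\in1+\mathcal S$ and $V=\omega^2-1$, and define
$$\mathcal Nw=W^{-1}w-\omega^2w,\qquad Lw=\tfrac i2\bar\omega\,\mathcal Nw.$$
Direct computation gives $LJw=\overline{Lw}$, and $Lw=\operatorname{Im}(\omega w)$ when $Jw=w$.

**Lemma 8.** *Either (10) has a solution with $b=b_0$, or the equation*
$$\mathcal N(c+\mathcal RG)=f+\mu\bar b_0\tag{15}$$
*has a solution $(c,G,\mu)\in\mathbb C\times Y_1\times\mathbb C$, with $\hat G(0)=0$, which depends linearly and boundedly on $f\in Y_1$.*

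*Proof.* The left side is $G-V(c+\mathcal RG)$. By Lemma 6, $G\mapsto V\mathcal RG$ gains a derivative and arbitrary decay, so it is compact. The map $(c,G)\mapsto\mathcal N(c+\mathcal RG)$, restricted to $\hat G(0)=0$, is therefore Fredholm of index zero.

Let $(c,G)$ belong to its kernel, and put $w=c+\mathcal RG$. Then $G=Vw$, and iteration of Lemma 6(b) gives $G\in\mathcal S$. Moreover, $|w+G|=|\omega^2w|=|w|$. Integrating and using Poisson summation in $|\xi|^2$, we find
$$0=2\operatorname{Re}\langle\mathcal RG,G\rangle+\|G\|^2=\pi^2\sum_{n\ge1}|\hat G(k_n)|^2.$$
The part containing $P$ contributes nothing, because $2\operatorname{Re}(e^{2i\rho}-1)^{-1}=-1$. Hence $\mathcal RG\in\mathcal S$ by Lemma 6(c).

If some kernel element has $c\ne0$, normalize it to $c=1$. Then $a=(w+Jw)/2$ and $b_0$ solve (10).

Otherwise, $w+Jw$ and $i(w-Jw)$ belong to $\mathcal B(b_0)$. The kernel has dimension at most one, and the range has codimension at most one. Since $W^{-1}b_0=\omega^2b_0$, the functional $f\mapsto\int fb_0$ vanishes on the range. It does not vanish on $\bar b_0$, which therefore spans a complement. □

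In the first case Theorem 5 is proved. From now on we assume the second.

### 4.3. Corrections on Distant Rings

Let $R$ be large. Put $\varrho=\varrho_R$, $R_0=R$, and $R_n=Rk_n^{20}$ for $n\ge1$. A family indexed by $n$ is called *negligible* if each Schwartz seminorm is $O(R_n^{-m})$ for every $m$, uniformly in $n$ and $R$.

**Lemma 9.** *There are $\psi_n\in\mathcal S$ and real-linear maps $\beta_n:\mathbb C\to\mathcal S$, $n\ge0$, with the following properties for $|\nu|\le1$.*

*(a) $\hat\psi_n(k_m)=\delta_{nm}$. For $n\ge1$, $\hat\psi_n$ vanishes on $|\xi|\le3/2$.*

*(b) $b_0\beta_n(\nu)$ is $J$-invariant, and $\operatorname{Im}\beta_n(\nu)-\operatorname{Re}(\nu\psi_n)$ is negligible.*

*(c) Up to negligible terms, the supports and the bounds on derivatives of order $j\ge0$ are as follows.*

| Function | Support | Bound |
|---|---|---|
| $\psi_n,\ \beta_n(\nu)$, $n\ge1$ | $R_n/2\le r\le3R_n$ | $C_jk_n^{j+1/2}R_n^{-3/2}$ |
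| $\psi_0$ | $R/2\le r\le3R$ | $C_jR^{-2}$ |
| $\beta_0(\nu)$ | $r\le3R$ | $C_jR^{-1}$ |

*(d) For $n\ge1$, $\mathcal R_1\psi_n$ and its derivatives are $O(R_n^{-m})$ on $r\le R_n/4$, for every $m$.*

*Proof.* Let $\ell$ be large, $\operatorname{Re}\zeta=k_1$, $|\zeta|\le2\ell^{1/20}$ and $|t|\le2$. We claim that, up to $O(\ell^{-\infty})$ in $\mathcal S$,
$$\frac1{b_0}\int\chi(\sigma/\ell)\,\Gamma_\zeta(\sigma+2it\zeta)\,d\sigma=(k_1/\zeta)^{1/2}e^{(k_1-\zeta)r}A(r/\ell),\tag{16}$$
where
$$\operatorname{supp}A\subset[1/2,3],\qquad|\partial^j(A-\chi)|\le C_j|\zeta|^{j+3}\ell^{-1/2}.\tag{17}$$
To see this, set $\eta=\ell^{-1/2}$, $r=\ell y$, $\sigma=\ell(y+\eta s)$ and $s'=s+2it\zeta\eta$. The integral in (16) becomes
$$\frac{\eta e^{-\zeta r}}2\int\frac{\chi(y+\eta s)}{y+\eta s'}\exp\Big(-\frac{\zeta s'^2}{2(y+\eta s')}\Big)ds.$$
On the support, the real part of the exponent is at most $C-cs^2$. This remains true for smaller values of $\eta$.

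If $y\notin[3/4,5/2]$, then $s^2\ge c\ell(1+y)^2$, and the contribution to (16) is $O(\ell^{-\infty})$ in $\mathcal S$. For $y\in[1/2,3]$, compare the last integral with its value $\chi(y)(2\pi/\zeta y)^{1/2}$ at $\eta=0$. An $\eta$-derivative of the integrand costs $C|\zeta|^2\langle s\rangle^3$, and each $y$-derivative costs $C|\zeta|\langle s\rangle^2$. Division by (14) now proves (16) and (17).

*The rings with $n\ge1$.* Take $\zeta=k_1-ik_n$ and $z_n=\int\chi(\sigma/R_n)\Gamma_\zeta(\sigma)\,d\sigma$. We have $e^{-2i\zeta^2}=e^{-4k_1k_n}\le e^{-4\pi}$. By (12) and (16), up to a negligible term,
$$\frac{z_n-W^{-1}z_n}{b_0}=(1-e^{-4k_1k_n})(k_1/\zeta)^{1/2}\,e^{ik_nr}A_n(r/R_n),$$
where $A_n$ satisfies (17).

By nonstationary phase, $e^{ik_nr}A_n(r/R_n)$ changes negligibly under a smooth Fourier cutoff which equals $1$ for $\big||\xi|-k_n\big|\le1/(8k_n)$ and vanishes at twice this distance. Let $\psi_n$ be $c_n$ times the cut-off function, with $\hat\psi_n(k_n)=1$. This gives (a).

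Write the Bessel function of order zero as $2\operatorname{Re}(e^{-iz}\mathsf j(z))$, where $\mathsf j(z)\sim e^{i\pi/4}(2\pi z)^{-1/2}$ is a symbol for large $z$. Up to a negligible term, the Fourier transform of the cut-off function is the cutoff times
$$\int e^{-i(|\xi|-k_n)s}A_n(s/R_n)\,\mathsf j(|\xi|s)\,s\,ds.\tag{18}$$
Hence the normalization is possible, and $|c_n|\le Ck_n^{1/2}R_n^{-3/2}$.

Rescale $z_n$ so that $(z_n-W^{-1}z_n)/b_0-i\psi_n$ is negligible, and define
$$\beta_n(\nu)=\big(\nu z_n+J(\nu z_n)\big)/b_0.$$
Now $J(\nu z_n)=\overline{\nu W^{-1}z_n}$, and the phase of $b_0$ is negligible on the ring. This proves (b) and (c).

By (18), $W^m\psi_n(x)$ is an oscillatory integral with phase $x\cdot\xi-2m|\xi|^2-|\xi|s$. For $r\le R_n/4$, its derivative in $|\xi|$ has modulus at least $R_n/4+4m|\xi|$. Each integration by parts gains $Ck_n/(R_n+m)$. Summing over $m$, and applying Lemma 6(b) to the negligible term, proves (d).

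*The ring with $n=0$.* By (14) and the formula for $\Gamma$, the function $q_R/b_0$ has bounded derivatives of all orders. It is negligible for $r\le3R/4$, and equals $1$ up to a negligible term for $r\ge5R/2$. Its imaginary part is negligible everywhere. Thus (13) and (16) give
$$\operatorname{Im}(Uq_R/b_0)=2k_1R^{-1}A(r/R)$$
up to a negligible term, with $A$ real and satisfying (17). Set
$$\psi_0=c_0P\big(A(r/R)\big),\qquad\beta_0(\nu)=\frac{c_0R}{2k_1}(\operatorname{Re}\nu)\Big(1+\frac{Uq_R}{b_0}\Big),$$
where $c_0=O(R^{-2})$ is the real number giving $\hat\psi_0(0)=1$. These functions satisfy (a)–(c). □

For a sequence $\nu$, put $|\nu|_m=\sup_n\langle k_n\rangle^m|\nu_n|$ and $\beta=\sum_n\beta_n(\nu_n)$. If $|\nu|_M<\infty$, then $b_0\beta$ is a $J$-invariant Schwartz function, because $b_0\beta_n$ is negligible for $n\ge1$.

On the $n$th ring, $\varrho\le Ck_n^{20}$. Summing the bounds in (c) gives, for $m\ge M$,
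$$\|\varrho\beta\|_{C^{m+1}}+\|\varrho^3\beta\|_{C^{m-40}}\le C_mR^{-1}|\nu|_m,\qquad\|\beta\|_{H^{m+1}}\le C_m|\nu|_m.\tag{19}$$
For $\operatorname{Im}\beta$, the factor $R^{-1}$ improves to $R^{-3/2}$. We deduce
$$\|h\operatorname{Im}\beta\|_{Y_R}\le C|\nu|_M\|h\|_{X_R},\qquad\|g\operatorname{Re}\beta\|_{Y_R}\le C|\nu|_M\|g\|_{Y_R}.\tag{20}$$
The second estimate is immediate from (19). For the $H^M$ part of the first, use Leibniz's rule. Apply the bound on $\varrho\operatorname{Im}\beta$ when at most $M/2$ derivatives fall on $h$, and the bound on $\varrho^3\operatorname{Im}\beta$ otherwise.

For the part containing $P$, let $\psi=\operatorname{Re}\sum_{n\ge1}\nu_n\psi_n$. By (a), $P(\psi Ph)=0$. Since $\|\varrho^{-1}(1-P)h\|\le C\|\varrho^{-1}\nabla h\|$,
$$\|\varrho^2P(h\operatorname{Im}\beta)\|\le C\|\varrho^3\psi\|_\infty\|\varrho^{-1}\nabla h\|+C\|\varrho^2(\operatorname{Im}\beta-\psi)\|_\infty\|h\|.$$
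The two supremum norms are $O(R^{-3/2}|\nu|_M)$ and $O(R^{-2}|\nu|_M)$. This completes the proof of (20).

Finally, on $r\ge R_n/4$ we have $\varrho^{-1}\le C(R/R_n)\varrho_{R_n}^{-1}$. Property (d) and Lemma 6(b) at scale $R_n$ give
$$\|\varrho^{-1}\mathcal R_1\psi_n\|_{H^s}\le C_sR^{1/2}k_n^{s-9}\qquad(n\ge1).\tag{21}$$

### 4.4. Solution of the Nonlinear Equation

Put $\varepsilon=1/\log R$.

**Proposition 10.** *For large $R$, each real $g\in Y_R$ can be assigned a $J$-invariant $a\in1+X_R$, a sequence $\nu$ and a real $\mu$, depending affinely on $g$, such that*
$$\operatorname{Im}(\omega a)=g+Z\nu+\operatorname{Im}\beta+\mu|b_0|,\qquad\|a-1\|_{X_R}+|\nu|_M\le C(\varepsilon+\|g\|_{Y_R}).\tag{22}$$
*The linear part of $g\mapsto(a,\nu)$ has norm at most $C$. The map $Z$ is real-linear, and every Schwartz seminorm of $Z\nu$ is $O(R^{-\infty})|\nu|_M$.*

*Proof.* Take a smooth real radial $\phi$ supported in the unit disc, with integral $1$. Put $\phi_R=R^{-2}\phi(\cdot/R)$ and $l=\phi*\log|\cdot|$. We use the classical logarithmic cutoff
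$$w_*=\varepsilon\big(l(x)-l(x/R)\big).$$
It equals $1$ for $r\ge R$, and $\|w_*-1\|_{X_R}\le C\varepsilon$. Let $S$ be the multiplier $2\pi(1-e^{2i|\xi|^2})/|\xi|^2$. Then
$$(W^{-1}-1)w_*=\varepsilon S(\phi-\phi_R),\qquad\mathcal Nw_*=f_*-\varepsilon S\phi_R .$$
Here $f_*=\varepsilon S\phi-Vw_*$ is $O(\varepsilon)$ in $\mathcal S$, and $\|S\phi_R\|_{Y_R}\le C$.

For a real parameter $p$, proceed in three steps.

1. Set $G_1=-2i(g+\nu_0\psi_0)+p\varepsilon S\phi_R$, choosing $\nu_0$ so that $\hat G_1(0)=0$.
2. Let $(c,G_2,\mu')$ solve (15) with $f=V\mathcal RG_1-pf_*-2i(\omega-1)g$.
3. Set $G_3=-2i\sum_{n\ge1}\nu_n\psi_n$, where $\nu_n=(\hat G_1+\hat G_2)(k_n)/2i$.

All these quantities are linear in $(g,p)$. Put $E=\|g\|_{Y_R}+\varepsilon|p|$. Lemma 6 with $R'=1$, Lemma 8 and (11) give
$$\|G_1\|_{Y_R}+\|G_2\|_{Y_1}+|c|+|\nu|_M\le CE.$$

The sum $G=G_1+G_2+G_3$ satisfies $\hat G(k_n)=0$ for all $n\ge0$. By Lemma 9(c), $\|G\|_{H^M}\le CE$ and $\|\varrho_1G\|_{H^{M/2}}\le CR^{1/2}E$. It follows that $\|\mathcal RG\|_{X_R}\le CE$. Indeed, $PG_3=0$, so Lemma 6(a) treats $\mathcal R_0G$. Lemma 6(c) bounds the unweighted norm of $\mathcal R_1G$. Its weighted norm is bounded by Lemma 6(b) for $G_1,G_2$, and by (21) for $G_3$.

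For $w=pw_*+c+\mathcal RG$, the three steps give
$$\mathcal Nw=-2i\omega g-2i\sum_{n\ge0}\nu_n\psi_n+\mu'\bar b_0-V\mathcal RG_3 .$$
Set $a=(w+Jw)/2$, so that $\operatorname{Im}(\omega a)=\operatorname{Re}Lw$. The functions $(\bar\omega-1)\psi_n$, and $V\mathcal R_1\psi_n$ for $n\ge1$, are negligible by Lemma 9. Together with Lemma 9(b), this proves the identity in (22).

Since $|c|\le CE$, for small $\varepsilon$ there is a unique $p$ with $p+\operatorname{Re}c=1$. It is affine in $g$, and $|p|\le C(1+\|g\|_{Y_R})$. Using $Jw=\overline{W^{-1}w}$, we obtain
$$a-1=p(w_*-1)+\operatorname{Re}\mathcal RG+\tfrac12\overline{G+p\varepsilon S(\phi-\phi_R)}.\tag{23}$$
The asserted bounds follow. □

*Proof of Theorem 5.* Let $b=b_0(1+\beta)$. Then
$$\operatorname{Im}(\bar ba)=|b_0|\big[(1+\operatorname{Re}\beta)\operatorname{Im}(\omega a)-\operatorname{Im}\beta\,\operatorname{Re}(\omega a)\big].$$
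We choose $g$ so that
$$(1+\operatorname{Re}\beta)(g+Z\nu)=\operatorname{Im}\beta\,\operatorname{Re}(\omega a-1-\beta).\tag{24}$$
This means that $g$ is a fixed point of
$$g\longmapsto\operatorname{Im}\beta\,\operatorname{Re}(a-1-\beta)+\operatorname{Im}\beta\,\operatorname{Re}((\omega-1)a)-(g+Z\nu)\operatorname{Re}\beta-Z\nu.$$
The function $(\omega-1)\operatorname{Im}\beta$ is $O(R^{-\infty})|\nu|_M$ in $\mathcal S$. By (19), (20) and (22), on the ball $\|g\|_{Y_R}\le\varepsilon$ the map has values of norm $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. Fix $R$ so large that it is a contraction of this ball and that $|\beta|\le1/2$.

At the fixed point, $\operatorname{Im}(\bar ba)=\mu|b_0|^2(1+\operatorname{Re}\beta)$. The left side has integral zero, because $a$ and $b$ are $J$-invariant. Hence $\mu=0$. Since $0\ne b\in\mathcal S$, it remains only to prove that $a\in1+\mathcal S$.

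Suppose that $\varrho g\in H^m$ for some $m\ge M$. Then $\varrho G_1\in H^m$. Step 2 reads
$$G_2=V(c+\mathcal RG_1+\mathcal RG_2)-2i(\omega-1)g-pf_*+\mu'\bar b_0 .\tag{25}$$
Iteration of the smoothing estimate in Lemma 6(b) gives $\varrho G_2\in H^m$. The argument for (11) then gives $|\nu|_m<\infty$. Using Lemma 6, Lemma 9(c), (21) and (25), we obtain
$$\varrho^{-1}\mathcal RG\in H^{m+1},\qquad G+2i\omega g\in H^{m+1}.$$
Since $g$ is real, $\operatorname{Re}(\omega\bar G)\in H^{m+1}$. By (23), the function $y=\operatorname{Re}(\omega a-1-\beta)$ therefore satisfies $y\in H^{M/2}$ and $\varrho^{-1}y\in H^{m+1}$. Apply Leibniz's rule to (24), splitting at $M/2$ derivatives on $y$ and using (19). The result is $\varrho g\in H^{m+1}$.

By induction, $\nu$ decreases faster than every power, so $\beta,G_3\in\mathcal S$. Equations (24) and (25) now give $g,G\in\mathcal S$. By Lemma 6(c) and (23), $a\in1+\mathcal S$. This proves (10). □

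The function $b$ in (10) may be multiplied by any nonzero real number. The two indistinguishable objects can therefore be arbitrarily close.

## 5. Stability and Regularization

In this section $t_1,t_2,t_3$ satisfy the hypothesis of Theorem 4.

### 5.1. Phase Retrieval

**Theorem 11.** *Let $\mathcal K$ be bounded in $\mathcal S$, let $0<\alpha<1$, and let $\mathsf p$ be a continuous seminorm on $\mathcal S$. There is a constant $C$ such that, for all $u,v\in1+\mathcal K$,*
$$\mathsf p(u-v)\le C\,\delta(u,v)^\alpha,\qquad\delta(u,v)=\sum_{j=1}^3\|I_{t_j}(u)-I_{t_j}(v)\|.$$

*Proof.* Interpolation between powers of $r^2-\Delta$ shows that, on each bounded subset of $\mathcal S$,
$$\mathsf p(g)\le C\|g\|^\alpha.\tag{26}$$
Since $\alpha<1$ is arbitrary, it suffices to treat the $L^2$ norm.

If the estimate fails, there are pairs $a_n\pm ib_n\in1+\mathcal K$ with data distances $\delta_n$ such that $\delta_n^\alpha/\|b_n\|\to0$. The intensity differences are bounded in $\mathcal S$. By (26), after division by $\|b_n\|$ they tend to zero in $\mathcal S$.

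Proposition 2(b) now shows that $b_n/\|b_n\|$ is bounded in $\mathcal S$. Along a subsequence, $a_n\to a$ in $1+\mathcal S$ and $b_n/\|b_n\|\to b$ in $\mathcal S$, with $\|b\|=1$. By (1), the objects $a\pm ib$ have the same three images. This contradicts Theorem 4. □

The exponent $1$ is false in general. Take real $\phi_n\in\mathcal S$ of norm one with spectrum in $|\xi|\le1/n$. Let $u_n=e^{i\eta_n\phi_n}$, with $\eta_n\to0$ sufficiently fast. Then $u_n-1\to0$ in $\mathcal S$, and the CTF shows that $\delta(u_n,1)/\|u_n-1\|\to0$.

### 5.2. Phase Contrast Tomography

Define the nonlinear direct operator
$$\mathcal I(F)=\big(I_{t_j}(e^{-\mathcal X_\theta F})-1\big)_{j=1,2,3}\in L^2([0,\pi]\times\mathbb R^2)^3.$$
Let $h_k$, $k\in\mathbb N_0^3$, be the Hermite functions. Choose weights $w_k\ge1$ growing faster than every power of $|k|$, and put $\Omega(F)=\sum_kw_k|\langle F,h_k\rangle|^2$. The sublevel sets of $\Omega$ are compact in $\mathcal S(\mathbb R^3)$. Every Schwartz function has finite $\Omega$ for some such weights.

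**Theorem 12.** *Let $0<\alpha<1$. On each bounded subset of $\mathcal S(\mathbb R^3)$,*
$$\|F-F'\|\le C\|\mathcal I(F)-\mathcal I(F')\|^\alpha.\tag{27}$$
*If $\Omega(F^\dagger)<\infty$ and $\|g^\delta-\mathcal I(F^\dagger)\|\le\delta$, then the Tikhonov functional*
$$\|\mathcal I(F)-g^\delta\|^2+\delta^2\,\Omega(F)$$
*has a minimizer. Every minimizer $F^\delta$ satisfies $\|F^\delta-F^\dagger\|\le C\delta^\alpha$, with $C$ independent of $\delta$ and $g^\delta$.*

*Proof.* The projections form a bounded subset of $\mathcal S$. Put $\psi=\mathcal X_\theta(F-F')$, and let $\delta_\theta$ be the data distance at angle $\theta$. Theorem 11 gives $\|e^\psi-1\|_{H^2}\le C\delta_\theta^\alpha$.

If $\delta_\theta$ is small, then $|e^\psi-1|\le1/2$. Since $\psi$ is continuous and vanishes at infinity, it is the principal logarithm of $e^\psi$. Thus $\|\psi\|_{H^1}\le C\delta_\theta^\alpha$. For larger $\delta_\theta$ this follows from boundedness. The Fourier slice theorem [13] gives
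$$\|F-F'\|^2\le C\int_0^\pi\|\mathcal X_\theta(F-F')\|_{H^1}^2\,d\theta,$$
and Jensen's inequality proves (27).

A minimizer exists because the sublevel sets of $\Omega$ are compact and $\mathcal I$ is continuous. Comparison with $F^\dagger$ gives
$$\Omega(F^\delta)\le1+\Omega(F^\dagger),\qquad\|\mathcal I(F^\delta)-g^\delta\|^2\le\delta^2\big(1+\Omega(F^\dagger)\big).$$
Now apply (27). □

## 6. Conclusion

For transmittances in $1+\mathcal S$, three incommensurately spaced images replace the support constraint in nonlinear phase retrieval. The number three cannot be lowered, and the condition on the spacings cannot be dropped. With incommensurate spacings, the regularized tomography problem converges at every Hölder rate below 1. These rates require more smoothness than those considered in [3], but they involve no linearization and no bound of $2\pi$ on the phase shifts.

Some questions are not settled here. The stability constants come from compactness and are not explicit. Nonuniqueness is proved for equal spacings, and we do not treat the other rational ratios. Finally, the objects in Theorem 5 are general complex transmittances, with no requirement that $|u|=1$ or $|u|\le1$.
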